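# Size of Interventional Markov Equivalence Classes under the Worst Causal Order of a Random Skeleton

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an Erdős–Rényi graph of constant density is oriented by an independent random ordering, boundedly many interventions identify the resulting DAG on average. We ask what happens when the ordering may depend on the graph in an arbitrary way. For almost every skeleton on $n$ vertices, we show that *every* causal order can be identified with $O(\log n)$ single-node interventions. The worst case is concentrated on at most two explicit values, and equals $\lfloor 2\log_2 n-1.573\ldots+o(1)\rfloor$ at density $1/2$. We also find the sharp constant in the largest number of unoriented edges, which is of order $\log^2 n$. Finally, we determine the size of the largest equivalence class, after any fixed number of optimal interventions, up to a factor $n^{o(1)}$. This size is superpolynomial and has a phase transition at density $1/2$.

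## 1 Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to its *Markov equivalence class* (MEC). The remaining orientations have to be found by experiment. On a complete skeleton with $n$ vertices, the class has $n!$ members and $\lfloor n/2\rfloor$ single-node interventions are needed. Katz, Shanmugam, Squires and Uhler (2019) showed that random DAGs behave far better. They orient an Erdős–Rényi graph of constant density by a uniformly random ordering. The number of unoriented edges, the log-size of the class and the number of interventions needed then all have bounded expectation.

In this model the causal order is independent of the skeleton. The analysis relies on this, because it exposes the vertices in causal order. In an application, however, the order and the adjacencies come from the same mechanism. This suggests the following question: *how much identifiability does a random skeleton guarantee by itself, whatever the causal order?*

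We answer it for every constant density $\rho$. Our contributions are the following.

1. The largest number of interventions required by any order is $\Theta(\log n)$. We locate it within two consecutive integers. We also find its asymptotic value for sparse skeletons.
2. The largest number of unoriented edges is $(c(\rho)+o(1))\log^2 n$ for an explicit $c(\rho)$.
3. We determine the size of the largest interventional MEC (I-MEC) left by $r=0,1,2,\ldots$ optimal interventions, up to a factor $n^{o(1)}$. For $\rho\ge 1/2$, each intervention gains a power of $n$. For $\rho<1/2$, any fixed number of interventions gains only $n^{o(1)}$.

A natural guess is that the worst order puts a maximum clique first. For the first two metrics this guess misses the leading constant at every density. For the third it is correct, at our precision, exactly when $\rho\ge1/2$.

Proofs not given in the main text are in the appendix.

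**Related Work:** Hu, Li and Vetta (2014) and Katz et al. (2019) study randomly ordered Erdős–Rényi graphs. Schmid and Sly (2022) bound all moments of the MEC size of a uniformly random DAG. Jahn, Eberhardt and Schulman (2025) show that sparse random DAGs have large classes, and Engel and Schmid (2026) treat attachment models. All of these results concern a typical DAG from the model, and do not determine a maximum over all orientations of its skeleton. Radhakrishnan, Solus and Uhler (2018) study the classes on a fixed skeleton, with results for trees. We know of no earlier result on the worst order of a random skeleton.

We use the description of identifying intervention sets by Choo, Shiragur and Bhattacharyya (2022). The block decomposition in Lemma 5 is a form of the clique-block orderings of Porwal, Srivastava and Sinha (2022); see also Wienöbst, Bannach and Liśkiewicz (2021). Lemma 2 adapts the enumeration of labelled DAGs by Robinson (1973) and Stanley (1973). Our moment arguments start from those for the clique number (Bollobás and Erdős, 1976; Matula, 1976). The closest random graph problems concern induced matchings (Cooley et al., 2021) and induced acyclic subgraphs (Spencer and Subramanian, 2008).

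## 2 Preliminaries and Definitions

### 2.1 Random Skeleton Model

Let $H$ be the random graph on $[n]$ in which each edge is present independently with probability $\rho$, and put $q=1-\rho$. A *DAG on $H$* is any acyclic orientation $G$ of $H$. Except in Theorem 2, $\rho\in(0,1)$ is fixed. Logarithms are natural unless a base is shown, and "whp" means with probability tending to $1$ as $n\to\infty$.

### 2.2 Interventional Markov Equivalence

A *v-structure* is an induced subgraph $u\to v\leftarrow w$. Let $J$ be a set of single-node intervention targets. The *I-MEC* of $(G,J)$ consists of the DAGs that have the same skeleton and v-structures as $G$ and agree with $G$ on all edges meeting $J$. For $J=\emptyset$ this is the MEC.

The essential graph $\mathrm{Ess}(G,J)$ leaves an edge unoriented if its direction varies within the class. Let $U(G,J)$ be the graph formed by the unoriented edges and their endpoints. Every member of the class orients $U(G,J)$ acyclically and without v-structures. An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$.

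**Property 1** (Hauser and Bühlmann, 2012, Theorem 18). *$\mathrm{Ess}(G,J)$ has no partially directed cycle and no induced subgraph $a\to b-c$. Its undirected components are chordal.*

**Property 2** (Choo et al., 2022). *$\mathrm{Ess}(G,J)=G$ if and only if $J$ meets every covered edge of $G$.*

### 2.3 Metrics of Interest

Let $I(G)$ be the least $|J|$ with $\mathrm{Ess}(G,J)=G$. Let $X(G)$ be the number of edges of $U(G,\emptyset)$, and let $L(G,J)$ be the size of the I-MEC. With maxima over all DAGs on $H$, we study:

1. $I_n^*=\max_G I(G)$.
2. $X_n^*=\max_G X(G)$.
3. $L_n^*(r)=\max_G\min_{|J|\le r}L(G,J)$.

Thus $L_n^*(0)$ is the size of the largest MEC with skeleton $H$. For $r\ge1$ we choose $J$ to minimize the class size, whereas Katz et al. choose it to minimize the number of unoriented edges.

## 3 Main Results

Put
$$\alpha=\log\frac1\rho,\quad \beta=\log\frac1q,\quad h=\min(\alpha,\beta),\quad \kappa=\frac{2\log n}{h},\quad \lambda=\frac\alpha h-1 .$$
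Note that $\lambda=0$ exactly when $\rho\ge1/2$. Further, let
$$\sigma=\rho^2+q^2,\qquad \theta=\frac{\rho^4+q^4}{\sigma^2}<1,\qquad \Phi(z)=\sum_{j\ge0}\frac{(-z)^j}{j!}\,\theta^{\binom j2}.$$
Let $z_0$ be the least positive zero of $\Phi$, which exists by Lemma 2. Write $\mathrm{KL}(d)=d\log\frac d\rho+(1-d)\log\frac{1-d}q$.

**Theorem 1.** *Fix $\rho\in(0,1)$, an integer $r\ge0$ and $\epsilon>0$. The following statements hold whp.*

*a) $\lfloor\mu_n-\epsilon\rfloor\le I_n^*\le\lfloor\mu_n+\epsilon\rfloor$, where*
$$\mu_n=1+\frac{\log\big(\rho n^2/(2z_0)\big)}{\log(1/\sigma)}.$$

*b) $X_n^*=(c(\rho)+o(1))\log^2n$, where*
$$c(\rho)=\frac2{\alpha^2}+\frac4{\alpha\beta}\,\max_{\rho\le d\le1}\ d\left(1-\frac{2\,\mathrm{KL}(d)}\alpha\right).$$

*c)*
$$L_n^*(r)=n^{o(1)}\cdot\begin{cases}\left(\dfrac{\kappa}{e(r+1)}\right)^{\kappa}&\text{if }\rho\ge1/2,\\[3mm] \left(\dfrac{\kappa}{e^2\lambda\log\kappa}\right)^{\kappa}&\text{if }\rho<1/2.\end{cases}$$

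A union bound over the $n!$ orders is far too weak to prove this. Instead, we show that a bad order is witnessed by a small induced subgraph of $H$, which we call a stack (Section 3.1). Part a) follows from a second moment argument for stacks of edges (Section 3.2). The upper bounds in b) and c) follow from one inequality satisfied by all stacks of chordal graphs (Section 3.3). The interventions for c) are chosen in Section 4.

### 3.1 Stacks

**Definition 1.** For disjoint vertex sets $A,B$, write $A\prec B$ if each vertex of $A$ is adjacent to all of $B$ or to none of $B$. A *stack* is a sequence $C_1,\ldots,C_t$ of disjoint sets with $C_i\prec C_j$ for all $i<j$. It is

- a *chordal stack* if each $H[C_i]$ is chordal and has an edge;
- a *clique stack* if each $C_i$ is a clique with at least two vertices;
- an *edge stack* if each $C_i$ is an edge.

The relation $\prec$ is not transitive. Deleting sets from a stack, or replacing them by subsets, gives another stack.

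**Observation 1.** *The components of $U(G,J)$ are induced subgraphs of $H$. In a suitable order they form a chordal stack.*

Indeed, by Property 1 no oriented edge lies inside a component, and the components can be ordered so that all edges between them point forward. If $a\to b-c$, then Property 1 forces $a\to c$. So a vertex with one child in a component is a parent of the whole component.

**Observation 2.** *Suppose a topological order of $G$ begins with the cliques of a clique stack, one after another. Then permuting vertices within these cliques gives Markov equivalent DAGs.*

This holds because no edge inside one of the cliques lies in a v-structure, before or after the permutation.

**Lemma 1.** *For every graph $H$, $\max_G I(G)$ is the largest length of an edge stack in $H$.*

*Proof.* If the order begins with an edge stack, then all its edges are covered. They are disjoint, so Property 2 gives one inequality.

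Conversely, fix $G$ and a topological order. The tail of a covered edge is the last parent of its head. So each vertex is the head of at most one covered edge, and by acyclicity the covered edges form a forest. By Property 2 and König's theorem, there are $I(G)$ disjoint covered edges $u_i\to v_i$. Index them so that $u_1<u_2<\cdots$.

Let $i<j$ and $w\in\{u_i,v_i\}$. No parent of $w$ comes after $u_i$, so neither $u_j$ nor $v_j$ is a parent of $w$. Also, $w$ is a parent of both or neither of them, because $u_j\to v_j$ is covered. Hence $\{u_i,v_i\}\prec\{u_j,v_j\}$. ∎

### 3.2 Bounds on the Number of Interventions

Let $M$ be a set of $m$ disjoint vertex pairs, with vertex set $V(M)$. Let $\mathcal E_M$ be the event that *some* ordering of $M$ is an edge stack, and put $p_m=\mathbb P(\mathcal E_M)$. Counting ordered stacks would overcount by an exponential factor and give the wrong additive constant in $\mu_n$.

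**Lemma 2.** *$\Phi$ has a positive zero, and $p_m=m!\,\rho^m\sigma^{m(m-1)}z_0^{-m}e^{o(m)}$.*

Call disjoint pairs $A,B$ *comparable* if $A\prec B$ or $B\prec A$. Each relation has probability $\sigma^2$, and both hold with probability $\rho^4+q^4$. So $A,B$ are comparable with probability
$$\sigma_2=\sigma^2+2\rho^2q^2<\sigma^2+2\rho q\sigma=\sigma .$$

The difficult terms of the second moment come from stacks on almost the same vertices. They are controlled by the next lemma, which says that the vertices of an edge stack can be re-paired in few ways.

**Lemma 3.** *Let $T=\lceil m^{2/3}\rceil$. Let $Y$ count the sets of at least $m-T$ disjoint, mutually comparable pairs in $V(M)$. Then $\mathbb E[Y\mid\mathcal E_M]=e^{o(m)}$.*

These lemmas give Theorem 1a) in Appendix A.3. Lemma 1 also settles the sparse case.

**Theorem 2.** *If $\rho\to0$ and $n\rho\to\infty$, then whp $I_n^*=(1+o(1))\log(n\rho)/\rho$.*

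*Proof.* An induced matching is an edge stack. In this range, $H$ whp has an induced matching with $(1+o(1))\log(n\rho)/\rho$ edges (Cooley et al., 2021, Theorem 1.1).

For the upper bound, fix $\epsilon>0$ and take $m=\lceil(1+\epsilon)\log(n\rho)/\rho\rceil$. We have $p_m\le\rho^m\sigma_2^{\binom m2}$ and $\sigma_2=1-4\rho+O(\rho^2)$. So the expected number of $M$ for which $\mathcal E_M$ holds is at most
$$\left(\frac{en^2\rho}{2m}\,\sigma_2^{(m-1)/2}\right)^m\le\left((n\rho)^{-2\epsilon+o(1)}\right)^m\to0.\qquad∎$$

### 3.3 Bounds on Unoriented Edges and Class Sizes

For a chordal stack, let $k_i=|C_i|$ and $k=\sum_i k_i$. Let $a_i$ be the clique number of $H[C_i]$, put $b_i=k_i-a_i$, and let $\eta$ be the total number of edges inside the sets $C_i$. Write
$$\Lambda(\tau)=\log(q+\rho e^\tau),\qquad \ell=\log n+3\log\log n .$$

**Lemma 4.** *Fix $\tau\ge0$. Whp every chordal stack has $k\le2\kappa+O(\log\kappa)$ and*
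$$\tau\eta\le k\ell+\sum_i\left[(\tau-\alpha)\binom{a_i}2+\Lambda(\tau)a_ib_i-\beta\binom{b_i}2\right]-h\sum_{i<j}k_i(k_j-1).\tag{1}$$

Put $\kappa'=2\ell/h=\kappa+O(\log\kappa)$. For a clique stack with sizes $s_i$, the case $\tau=0$ reads
$$(1+\lambda)\sum_is_i(s_i-1)+2\sum_{i<j}s_i(s_j-1)\le k\kappa'.\tag{2}$$
If all $s_i\ge S\ge2$, then $s_i-1\ge(1-1/S)s_i$, and (2) gives
$$k+\lambda\bar s\le\frac S{S-1}\,\kappa',\qquad\text{where }\ \bar s=\frac1k\sum_is_i^2.\tag{3}$$

Optimizing (1) gives the upper bound in Theorem 1b), and a split graph attains it (Appendix A.5). For class sizes we use a deterministic reduction to clique stacks.

**Lemma 5.** *Let $N$ be the number of vertices of $U(G,J)$. There is a clique stack consisting of $t\ge0$ cliques of $U(G,J)$, with sizes $s_1,\ldots,s_t$, such that*
$$L(G,J)\le(N+1)\binom Nt^2\prod_is_i!.$$

## 4 Results on I-MECs after $r$ Interventions

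We now show that $r$ interventions can break up all large unoriented cliques at once.

**Lemma 6.** *Let $G$ be a DAG and $w\ge2$. Either $U(G,J)$ has no $w$-clique for some $J$ with $|J|\le r$, or $U(G,\emptyset)$ has $r+1$ disjoint $w$-cliques.*

*Proof.* Fix a topological order and start from $J=\emptyset$. Choose a $w$-clique $K$ of $U(G,J)$ whose first vertex $u$ is as late as possible, and put $J'=J\cup\{u\}$. Then $U(G,J')$ is a subgraph of $U(G,J)$ that avoids $u$.

Suppose a $w$-clique of $U(G,J')$, with first vertex $u'$, contains some $v\in K$. Then $u'<u<v$. The edges $u'\to v$ and $u\to v$ lie in $U(G,J)$, so they do not form a v-structure. Hence $u'\to u$ is an edge of $G$. Every DAG in the class of $(G,J')$ contains $u'\to u\to v$, and therefore $u'\to v$. This is a contradiction.

So all remaining $w$-cliques avoid $K$, and we repeat with $J'$ in place of $J$. Either the process stops within $r$ steps, or it produces $r+1$ disjoint cliques. ∎

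**Theorem 3.** *Fix $r\ge0$. Whp every DAG $G$ on $H$ has a set $J$ with $|J|\le r$ such that all cliques of $U(G,J)$ have at most $(1+o(1))\kappa/(r+1)$ vertices.*

*Proof.* Let $w=\lceil(\kappa+\sqrt\kappa)/(r+1)\rceil$ and $k=(r+1)w$. Suppose some $U(G,\emptyset)$ has $r+1$ disjoint $w$-cliques. Take two of them, $K$ and $K'$, where the component of $K$ is not later than that of $K'$.

The neighbourhoods in $K'$ of the vertices of $K$ are nested. Within one component this holds because there is no induced 4-cycle. For different components it holds because $K\prec K'$. So there are at most $w!(w+1)^w$ possible bipartite graphs between $K$ and $K'$.

Hence the union of the cliques induces one of $e^{O(k\log k)}$ labelled graphs. On a given sequence of $k$ vertices, each of these has probability at most $e^{-h\binom k2}$. The expected number of occurrences is at most $n^ke^{O(k\log k)-h\binom k2}$, which tends to $0$ because $k\ge\kappa+\sqrt\kappa$. Now apply Lemma 6. ∎

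Appendix A.7 derives Theorem 1c) from Lemma 5 and Theorem 3.

**Remark:** As in Katz et al., the optimal targets may depend on $G$. A learner who sees only the essential graph can intervene on every vertex of $U(G,\emptyset)$. By Observation 1 and Lemma 4, whp this identifies every $G$ with at most $(2+o(1))\kappa$ non-adaptive interventions. This is within a constant factor of $I_n^*$.

## 5 Discussion of the Results

At $\rho=1/2$, Theorem 1 is a statement about almost all labelled graphs. Here $\theta=1/2$, and $z_0=1.4880\ldots$ is the constant in the asymptotic number of labelled DAGs (Robinson, 1973; Stanley, 1973). The maximum defining $c(1/2)$ is attained near $d=0.624$. We obtain
$$I_n^*=\lfloor2\log_2n-1.573\ldots+o(1)\rfloor,\qquad X_n^*=(4.272\ldots+o(1))\log_2^2n,$$
$$L_n^*(r)=n^{\,2\log_2\log_2n\,-\,2\log_2(e(r+1)/2)\,+\,o(1)}.$$
For comparison, a maximum clique accounts for about $\log_2n$ interventions and $2\log_2^2n$ unoriented edges.

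The three lower bounds come from different subgraphs: an edge stack for $I_n^*$, a split graph for $X_n^*$, and a union of cliques for $L_n^*(r)$. The last of these explains the phase transition. For $\rho\ge1/2$ it is a single clique, which $r$ interventions cut into $r+1$ equal parts. For $\rho<1/2$, non-edges are more likely than edges, and it consists of about $\lambda\log\kappa$ mutually non-adjacent cliques. A fixed number of interventions touches a vanishing fraction of them.

## 6 Conclusion

A random skeleton of constant density confines all causal ambiguity to $O(\log n)$ vertices, however the causal order depends on it. Independence of order and skeleton is what reduces this to a constant. Two questions remain open: the sharp constant for the number of unoriented edges after $r\ge1$ interventions, and the analogues of Theorem 1b) and c) for sparse skeletons.

## A Additional Proofs

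### A.1 Proof of Lemma 2

The function $\Phi$ is entire, with $\Phi(0)=1$ and $\Phi'(z)=-\Phi(\theta z)$. If it were positive on $[0,\infty)$, it would be decreasing there, and
$$\Phi(\theta z)>\Phi(\theta z)-\Phi(z)=\int_{\theta z}^z\Phi(\theta t)\,dt\ge(1-\theta)z\,\Phi(\theta z).$$
This fails for large $z$, so $z_0$ exists.

Call $B\in M$ *terminal* if $A\prec B$ for all other $A\in M$. On $\mathcal E_M$ some pair is terminal. Fix $j$ pairs of $M$, and consider the event that $\mathcal E_M$ holds and these $j$ pairs are terminal. It occurs exactly when they are terminal edges and the other $m-j$ pairs can be ordered into an edge stack. Inclusion–exclusion therefore gives
$$p_m=\sum_{j=1}^m(-1)^{j+1}\binom mj\rho^j(\theta\sigma^2)^{\binom j2}\sigma^{2j(m-j)}p_{m-j},\qquad p_0=1.$$
Write $p_m=m!\rho^m\sigma^{m(m-1)}u_m$. The recurrence says that $\sum_mu_mz^m=1/\Phi(z)$ as power series.

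Splitting a stack into its first $m$ and last $l$ pairs gives $p_{m+l}\le\binom{m+l}m\sigma^{2ml}p_mp_l$. Equivalently, $u_{m+l}\le u_mu_l$. By Fekete's lemma, $u_m^{1/m}\to1/R$, where $R>0$ is the radius of convergence of the series. Since $1/\Phi$ has a pole at $z_0$, we have $R\le z_0$. Since $u_m\ge0$, Pringsheim's theorem shows that $R$ is a singularity of $1/\Phi$, and hence a zero of $\Phi$. So $R=z_0$. ∎

### A.2 Proof of Lemma 3

Let $k=2m$. Fix an ordering $\pi$ of $M$. A *cell* consists of the two potential edges from a vertex of one pair to a later pair. There are $m(m-1)$ cells, and they are disjoint. Let $\mathcal E_{M,\pi}$ be the event that $M$ is an edge stack in the order $\pi$. It says that all pairs are edges and every cell is full or empty.

Let $\mathcal F$ be the event that there are $T$ disjoint, mutually comparable pairs whose $2T$ vertices lie in distinct members of $M$. Given $\mathcal E_{M,\pi}$, the cells are independently full with probability $\rho^2/\sigma\in(0,1)$. Fix $2T$ vertices in distinct members of $M$. Their potential edges lie in distinct cells, so they induce an Erdős–Rényi graph of density $\rho^2/\sigma$.

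In that graph two pairs are comparable with some probability $\gamma=\gamma(\rho)<1$. Hence $\mathbb P(\mathcal F\mid\mathcal E_{M,\pi})\le k^{2T}\gamma^{\binom T2}$. Since $\mathcal E_M$ is the union of the $m!$ events $\mathcal E_{M,\pi}$,
$$\mathbb P(\mathcal F\mid\mathcal E_M)\le m!\,k^{2T}\gamma^{\binom T2}=e^{-\Omega(m^{4/3})}.$$
We always have $Y\le k!$, so $\mathcal F$ contributes $o(1)$ to the expectation.

Suppose now that $\mathcal F$ fails, and let $M_0$ be counted by $Y$. Say that two pairs of $M_0\setminus M$ conflict if they meet a common member of $M$. Each pair conflicts with at most two others. If $|M_0\setminus M|\ge3T$, a greedy choice would give $T$ pairs without conflicts, and $\mathcal F$ would hold. So $|M_0\setminus M|<3T$ and $|M\setminus M_0|<4T$. Since $M_0$ is determined by its symmetric difference with $M$, we get $Y\le(k^2+1)^{7T}=e^{o(m)}$. ∎

### A.3 Proof of Theorem 1a)

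Let $Z$ count the sets $M$ of $m$ disjoint pairs for which $\mathcal E_M$ holds. By Lemma 1, $I_n^*\ge m$ if and only if $Z>0$. For $m=\mu_n+O(1)$, Lemma 2 gives
$$\mathbb EZ=\frac{n!}{(n-2m)!\,2^m\,m!}\,p_m=\sigma^{m(m-\mu_n)}e^{o(m)}.$$
For $m=\lfloor\mu_n+\epsilon\rfloor+1$ this tends to $0$, which proves the upper bound.

Now let $m=\lfloor\mu_n-\epsilon\rfloor$, $k=2m$ and $T=\lceil m^{2/3}\rceil$. Then $\mathbb EZ=e^{\Omega(m)}$ and $\sigma^m=\Theta(n^{-2})$. Fix $M$. For another set $M'$ of $m$ disjoint pairs, write $W=V(M)\cap V(M')$, and put
$$\Sigma_j=\sum_{M':\,|W|=j}\mathbb P(\mathcal E_{M'}\mid\mathcal E_M).$$
We have $\mathbb EZ^2=\mathbb EZ\sum_j\Sigma_j$ and $\Sigma_0\le\mathbb EZ$. By Chebyshev's inequality, it suffices to show that $\sum_{j\ge1}\Sigma_j=o(\mathbb EZ)$.

The fraction of sets $M'$ with $|W|=j$ is at most $(k^2/n)^j$. Moreover, $\mathbb P(\mathcal E_{M'}\mid\mathcal E_M)$ is at most the largest value of $\mathbb P(\mathcal E_{M'}\mid H[W])$.

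**Small overlaps, $1\le j\le T$.** Each value of $H[W]$ has probability at least $\min(\rho,q)^{j^2/2}$. Hence
$$\frac{\Sigma_j}{\mathbb EZ}\le\left(\frac{k^2}{n}\min(\rho,q)^{-T/2}\right)^j=\left(n^{-1+o(1)}\right)^j.$$
These terms sum to $o(1)$.

**Medium overlaps, $T<j\le k-T$.** Fix an ordering of $M'$ and condition on $H[W]$. Consider a cell with $i\in\{0,1,2\}$ of its potential edges inside $W$. It is full or empty with probability at most $\sigma^{1-i/2}$, since $\max(\rho,q)\le\sqrt\sigma$. The cells are conditionally independent, and their values of $i$ sum to at most $j^2/2$. Summing over orderings and using Lemma 2,
$$\mathbb P(\mathcal E_{M'}\mid H[W])\le m!\,\sigma^{m(m-1)-j^2/4}\le e^{O(m)}p_m\,\sigma^{-j^2/4}.$$
Since $\sigma^{-k/4}=O(n)$,
$$\frac{\Sigma_j}{\mathbb EZ}\le e^{O(m)}\left(\frac{k^2\sigma^{-j/4}}n\right)^j\le e^{O(m)}\left(O(k^2)\,\sigma^{T/4}\right)^j\le e^{O(m)-\Omega(T^2)}.$$
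These terms also sum to $o(1)$.

**Large overlaps, $j>k-T$.** Condition on $H[V(M)]$. Let $M_0$ consist of the pairs of $M'$ contained in $V(M)$, so that $|M_0|\ge m-T$. For $\mathcal E_{M'}$ to hold, $M_0$ must be counted by $Y$. In addition, each $A\in M'\setminus M_0$ must be comparable with each $B\in M_0$. These last events involve disjoint sets of potential edges, so they are conditionally independent.

If $A$ is disjoint from $V(M)$, such an event has probability $\sigma_2$. Otherwise $A=\{x,y\}$ with $x\notin V(M)$ and $y\in V(M)$, and there are two cases.

- If $y$ has exactly one neighbour in $B$, then $x$ must have the same neighbourhood in $B$. This has probability $\rho q\le\sigma$.
- If not, then $x$ must be adjacent to both or neither vertex of $B$. This has probability $\sigma$.

There are at most $kn$ pairs with one vertex in $V(M)$, and at most $n^2$ with none. So the sets $M'$ with a given $M_0$ contribute at most
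$$\left(kn\,\sigma^{m-T}+n^2\sigma_2^{m-T}\right)^{m-|M_0|}\le1$$
for large $n$. Here we used $\sigma^m=\Theta(n^{-2})$, $\sigma_2<\sigma$ and $T=o(\log n)$. By Lemma 3,
$$\sum_{j>k-T}\Sigma_j\le\mathbb E[Y\mid\mathcal E_M]=e^{o(m)}=o(\mathbb EZ).\qquad∎$$

### A.4 Proof of Lemma 4

A non-complete chordal graph has two non-adjacent vertices whose neighbourhoods are cliques (Dirac, 1961). At least one of them lies outside any given clique. Removing such vertices one at a time, we can order each $C_i$ so that a maximum clique comes first and the earlier neighbours in $C_i$ of each vertex form a clique.

Fix the *shape* $(a_i,b_i)_{i\le t}$ and a sequence of $k$ distinct vertices. Let $\mathcal A$ be the event that the sequence lists a chordal stack of this shape, ordered as above. We bound $\mathbb E[e^{\tau\eta}\mathbf 1_{\mathcal A}]$ by exposing each $C_i$ one vertex at a time, and then the edges between the sets.

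- The initial clique of $C_i$ contributes the factor $(\rho e^\tau)^{\binom{a_i}2}$.
- Consider the vertex in position $a_i+j+1$ of $C_i$, where $0\le j<b_i$, and suppose $\mathcal A$ is still possible. Every clique among the earlier vertices lies in one of at most $k$ cliques $K$, each formed by a vertex and its earlier neighbours. Each has $|K|\le a_i$. So this vertex contributes at most $\sum_Kq^{a_i+j-|K|}(q+\rho e^\tau)^{|K|}\le k\,q^je^{\Lambda(\tau)a_i}$.
- For $i<j$, the relation $C_i\prec C_j$ has probability $(\rho^{k_j}+q^{k_j})^{k_i}\le e^{-hk_i(k_j-1)}$.

Multiply these factors and sum over the at most $n^k$ sequences. Let (1′) denote (1) with $\ell$ replaced by $\log(kn\log n)$. By Markov's inequality, the probability that some stack of this shape violates (1′) is at most $(\log n)^{-k}$. There are at most $3^k$ shapes on $k$ vertices, and $\sum_{k\ge2}(3/\log n)^k\to0$. So whp (1′) holds for all chordal stacks, both for the given $\tau$ and for $\tau=0$.

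We have $\alpha\binom{a_i}2+\beta\binom{b_i}2\ge h(k_i^2/4-k_i/2)$ and $k_j-1\ge k_j/2$. Hence (1′) with $\tau=0$ gives
$$h(k/4-1/2)\le\log(kn\log n).$$
Since $k\le n$, this gives $k=O(\log n)$. Then $\log(kn\log n)\le\ell$, and both claims follow. ∎

### A.5 Proof of Theorem 1b)

**Lower bound.** On $N$ vertices, the clique number and independence number of the random graph are whp $(2+o(1))\log N/\alpha$ and $(2+o(1))\log N/\beta$ (Bollobás and Erdős, 1976; Matula, 1976).

Fix $d\in(\rho,1)$ with $\delta=1-2\,\mathrm{KL}(d)/\alpha>0$. In the first half of the vertices, find a clique $A$ of size $(2+o(1))\log n/\alpha$. Each vertex of the second half independently has at least $d|A|$ neighbours in $A$ with probability $e^{-(1+o(1))|A|\mathrm{KL}(d)}$. So whp there are $n^{\delta+o(1)}$ such vertices. The edges among them are still unexposed, so whp they contain an independent set $B$ of size $(2+o(1))\delta\log n/\beta$.

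Order $A$ first, then $B$, then the remaining vertices. There is no v-structure inside $A\cup B$. Any reordering of $A\cup B$ with the same property gives a Markov equivalent DAG. We may permute $A$ freely. For $v\in B$, we may also use the order: $v$, its neighbours in $A$, the rest of $A$, the rest of $B$. Hence every edge inside $A\cup B$ is unoriented, and
$$X_n^*\ge\binom{|A|}2+d|A||B|=\left(\frac2{\alpha^2}+\frac{4d\delta}{\alpha\beta}+o(1)\right)\log^2n.$$
Taking the supremum over $d$ gives $c(\rho)$.

**Choice of $\tau$.** The function $2\tau\Lambda'(\tau)-\Lambda(\tau)$ vanishes at $0$. By convexity it is at least $\Lambda(\tau)$, which is unbounded. So we can fix $\tau>0$ such that, with $\Lambda=\Lambda(\tau)$ and $d=\Lambda'(\tau)\in(\rho,1)$,
$$2\tau d-\Lambda=\alpha/2.\tag{4}$$

We claim that $\tau\ge\alpha/2$. Otherwise $d/(1-d)=\rho e^\tau/q\le\sqrt\rho/q\le(1+\rho)/q$, so $2d\le1+\rho$. Since $\Lambda\ge\rho\tau$, equation (4) then gives $\alpha/2\le\tau$, a contradiction.

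Define
$$f(a,b)=a+b+(\tau-\alpha)a^2/2+\Lambda ab-\beta b^2/2.$$
Its maximum over $b$ is $a+(\tau-\alpha)a^2/2+(1+\Lambda a)^2/(2\beta)$. Because $\tau\ge\alpha/2$, this is increasing for $0\le a\le2/\alpha$. From (4) and the identity $\mathrm{KL}(d)=\tau d-\Lambda$, we get
$$1+\frac{2\Lambda}\alpha=\frac{4\tau d}\alpha=2\left(1-\frac{2\,\mathrm{KL}(d)}\alpha\right).$$
Therefore, for $0\le a\le2/\alpha$ and all $b$,
$$f(a,b)\le\frac{2\tau}{\alpha^2}+\frac{(1+2\Lambda/\alpha)^2}{2\beta}=\tau\left[\frac2{\alpha^2}+\frac{4d}{\alpha\beta}\left(1-\frac{2\,\mathrm{KL}(d)}\alpha\right)\right]\le\tau c(\rho).\tag{5}$$

**Upper bound.** Assume the conclusions of Lemma 4 for this $\tau$ and for $0$, and let $G$ be any DAG on $H$. All error terms below are uniform in $G$. The components of $U(G,\emptyset)$ form a chordal stack on $O(\log n)$ vertices. Discard those with fewer than $\sqrt{\log n}$ vertices. This loses $o(\log^2n)$ edges and leaves $O(\sqrt{\log n})$ components. We may assume that at least one remains.

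From now on, measure $a_i,b_i,k_i,k$ in units of $\log n$. By (2) applied to one clique, $a_i\le2/\alpha+o(1)$. One maximum clique from each component gives a clique stack. Those cliques with fewer than $\log\log n$ vertices contain $o(\log n)$ vertices in total. Applying (3) to the others gives $\sum_ia_i\le2/h+o(1)$.

Write $f(a,b)=g(a+b)+Q(a,b)$, where
$$g(x)=x-\frac{hx^2}2,\qquad Q(a,b)=(\tau-\alpha+h)\frac{a^2}2+(\Lambda+h)ab-(\beta-h)\frac{b^2}2 .$$
Since there are $o(\log n)$ components, dividing (1) by $\log^2n$ gives
$$\frac{\tau X(G)}{\log^2n}\le g(k)+\sum_iQ(a_i,b_i)+o(1).$$
By (5) and continuity, it suffices to bound $g(k)+\sum_iQ(a_i,b_i)$ by a single value $f(a,b)$ with $0\le a\le2/\alpha+o(1)$.

*Case $\rho\le1/2$.* Here $h=\beta$ and $Q(a,b)=\gamma_1a^2/2+\gamma_2ab$. We have $\gamma_2\ge\max(\gamma_1,0)$, because $\Lambda\ge\max(\tau-\alpha,0)$. Let $a=a_j$ be the largest $a_i$. Then $Q(a_i,b_i)\le\gamma_2ak_i$ for every $i$, so
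$$\sum_iQ(a_i,b_i)\le Q(a,b_j)+\gamma_2a\sum_{i\ne j}k_i=Q(a,k-a).$$
Take $b=k-a$.

*Case $\rho>1/2$.* Here $h=\alpha$. Take $b=\max_ib_i$ and $a=\max(\sum_ia_i,\ 1/\alpha-b)$. Comparing the three terms of $Q$ separately gives $\sum_iQ(a_i,b_i)\le Q(a,b)$. Either $a+b=1/\alpha$, where $g$ is largest, or $1/\alpha\le a+b\le k$, where $g$ is decreasing. In both cases $g(k)\le g(a+b)$. ∎

### A.6 Proof of Lemma 5

Let $U=U(G,J)$. We may assume $N>0$. We first prove the following claim for any acyclic orientation without v-structures, of any graph.

*The maximal cliques can be listed as $K_1,\ldots,K_p$ so that each set $R_i=K_i\setminus(K_1\cup\cdots\cup K_{i-1})$ is nonempty, and all parents of its vertices lie in $K_i$.*

Use induction on the number of vertices, the case of one vertex being trivial. Delete a sink $v$, whose parent set $P$ is a clique, and take a list for the remaining graph. If $P$ is one of the $K_i$, replace it by $P\cup\{v\}$. Otherwise append $P\cup\{v\}$ to the list. This proves the claim.

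Choose such a list for the orientation of $U$ given by each member of the class. Note that $p\le N$. Let $\phi(v)$ be the first listed clique containing $v$, so that the $R_i$ are the fibres of $\phi$. We record three facts.

1. *The fibres of size at least two form a clique stack.* Suppose $u\in R_i$ and $v\in R_j$ are adjacent in $U$, with $i<j$. Since $v\notin K_i$, we have $u\to v$. Hence $u\in K_j$, and $u$ is adjacent to all of $R_j$. Now order the fibres first by component, as in Observation 1, and then by index.
2. *At most $\prod_i|R_i|!$ members of the class have a given $\phi$.* By the same argument, an edge $uv$ between different fibres is directed $u\to v$ exactly when $u\in\phi(v)$.
3. *The map $\phi$ is determined by the sizes $|\phi^{-1}(K)|$.* Among all maps sending each vertex to a maximal clique containing it, $\phi$ is the unique minimizer of the sum of the list positions of the images. That sum depends only on the fibre sizes. (This is the standard argument that degrees determine an acyclic orientation.)

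By the third fact, at most $\binom Nt^2$ maps $\phi$ have exactly $t$ fibres of size at least two. Indeed, there are at most $\binom Nt$ choices of the $t$ cliques, and at most $\binom Nt$ choices of $t$ positive sizes with sum at most $N$. Sum the second fact over $\phi$ and over $0\le t\le N$, and take the map that maximizes $\binom Nt^2\prod_i|R_i|!$. The first fact supplies the stack. ∎

### A.7 Proof of Theorem 1c)

Note that a factor $n^{o(1)}$ is the same as a factor $e^{o(\kappa)}$.

**Lower bound.** Put
$$t=\max(1,\lceil\lambda\log\kappa\rceil),\qquad s=\left\lfloor\frac{\kappa-\sqrt\kappa}{t+\lambda}\right\rfloor,\qquad k=st.$$
Then $k+\lambda s\le\kappa-\sqrt\kappa$. Let $F$ be the disjoint union of $t$ cliques of size $s$. For $\rho\ge1/2$ it is one clique.

Any $j$ vertices of $F$ span at most $js/2$ edges. So the probability that $j$ given vertices of $H$ reproduce their induced subgraph is at least
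$$e^{-h\binom j2-\lambda hjs/2}\ge e^{-hj(k+\lambda s)/2}\ge\left(e^{h\sqrt\kappa/2}/n\right)^j.$$
Let $Z$ count the induced embeddings of $F$ in $H$. Grouping pairs of embeddings by their overlap gives
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le1+\sum_{j\ge1}\left(\frac{k^2}n\right)^j\left(ne^{-h\sqrt\kappa/2}\right)^j=1+o(1).$$
So whp $H$ contains an induced copy of $F$. Begin the causal order with its cliques.

Deleting any set $J$ with $|J|\le r$ splits these cliques into at most $t+r$ runs of consecutive vertices, of total size at least $k-r$. By Observation 2, permutations within the runs stay in the I-MEC. By $j!\ge(j/e)^j$ and convexity,
$$\log L(G,J)\ge(k-r)\log\frac{k-r}{e(t+r)}.$$
For $\rho\ge1/2$ we have $t=1$ and $k=\kappa-O(\sqrt\kappa)$. The right side is then $\kappa\log\frac\kappa{e(r+1)}+o(\kappa)$.

For $\rho<1/2$ we have $k=\kappa-(1+o(1))\kappa/\log\kappa$ and $t+r=(1+o(1))\lambda\log\kappa$. The right side is then $\kappa\log\frac\kappa{e^2\lambda\log\kappa}+o(\kappa)$.

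**Upper bound.** Assume the conclusions of Lemma 4 and Theorem 3. Given $G$, take $J$ from Theorem 3 and the clique stack from Lemma 5. All error terms are again uniform in $G$. Write $L=L(G,J)$ and $k=\sum_is_i\le N=O(\kappa)$. We may assume that
$$\log L\ge\kappa\log(\kappa/\log^2\kappa),\tag{6}$$
since otherwise the bound already holds.

Let $S_0=\lceil\log^2\kappa\rceil$, and call a clique of the stack *large* if $s_i\ge S_0$. Let $x$ be the total size of the large cliques, and put $y=k-x$.

*Step 1: $x=\kappa+o(\kappa)$ and $y=o(\kappa)$.* Lemma 5 gives $\log L\le x\log\kappa+O(\kappa\log\log\kappa)$. By (6), $x\ge\kappa-o(\kappa)$. By (3) applied to the large cliques, $x\le\kappa+o(\kappa)$.

In (2), use $s_j-1\ge(1-1/S_0)s_j$ in the terms involving only large cliques, and $s_j-1\ge s_j/2$ in the others. This gives
$$(1-1/S_0)x^2+xy+y^2/2\le(x+y)\kappa',$$
so $y=o(\kappa)$.

It follows that $k=\kappa+o(\kappa)$ and $t\le y+x/S_0=o(\kappa)$. Hence $\log\binom Nt=o(\kappa)$ and $\sum_i\log(es_i)\le t\log(ek/t)=o(\kappa)$. Using $s!\le es(s/e)^s$ in Lemma 5, we obtain
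$$\log L\le\sum_is_i\log s_i-\kappa+o(\kappa).\tag{7}$$

*Step 2: bounding the sum in (7).* Let $k(S)$ be the total size of the cliques with $s_i\ge S$. Then
$$\sum_is_i\log s_i=\sum_{S=2}^{S_0}k(S)\log\frac S{S-1}+\sum_{s_i\ge S_0}s_i\log\frac{s_i}{S_0}.$$
For $S\le S_0$, inequality (3) gives $k(S)/\kappa\le1+O(1/S)$, while Step 1 gives $k(S)/\kappa\le1+o(1)$. The series $\sum_S\frac1S\log\frac S{S-1}$ converges. By dominated convergence, the first sum is therefore at most $\kappa\log S_0+o(\kappa)$.

Let $\bar s=x^{-1}\sum_{s_i\ge S_0}s_i^2\ge S_0$. By Jensen's inequality, the second sum is at most $x\log(\bar s/S_0)$. By (3), $x\le\kappa-\lambda\bar s+O(\kappa/S_0)$. Substituting into (7),
$$\log L\le\kappa\log\bar s-\lambda\bar s\log(\bar s/S_0)-\kappa+o(\kappa).\tag{8}$$

*Step 3: optimizing.* If $\rho\ge1/2$, then $\lambda=0$, and the choice of $J$ gives $\bar s\le(1+o(1))\kappa/(r+1)$. So (8) gives the required bound.

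If $\rho<1/2$, then (6) and (8) force $\bar s\ge\kappa/\log^2\kappa$. Hence $\nu=\lambda\log(\bar s/S_0)$ equals $(1+o(1))\lambda\log\kappa$. For all $s>0$ we have $\kappa\log s-\nu s\le\kappa\log(\kappa/\nu)-\kappa$. So (8) gives
$$\log L\le\kappa\log\frac\kappa{e^2\lambda\log\kappa}+o(\kappa).\qquad∎$$
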